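\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{blocklemma}{Block Lemma}
\newtheorem*{ortholemma}{Orthogonality Lemma}
\newtheorem*{typlemma}{Typical Unit Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Cubic Memory Threshold for the Learning Plateau of Wide Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network trained on examples from a teacher network often stays on a long plateau, where it predicts no better than a linear function. Many optimizers have been designed to shorten the plateau, so it is natural to ask whether any optimizer of comparable size can remove it. We answer this question for a random teacher with $d$ Gaussian inputs, one hidden layer of order $d$ sigmoidal units, and noisy outputs. Up to logarithms, the teacher can be learned from $d^2$ examples with $d^3$ bits of memory. We prove that the exponent $3$ cannot be lowered. A learner that keeps $d^{3-a}$ bits, $0<a\le1$, and makes polylogarithmically many passes needs $d^{2+a/5-o(1)}$ examples to improve on the linear predictor. No restriction is placed on its update rule or running time. In particular, every such learner whose memory is nearly proportional to the number of teacher weights needs $d^{11/5-o(1)}$ examples. The proof bounds the Fisher information that the memory carries about one hidden unit, using the near orthogonality of the scores of different units.
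\end{abstract}

\section{Introduction}

On-line learning of a soft committee machine passes through a plateau, during which the student has found the average of the teacher's hidden units but none of the individual units (Saad \& Solla, 1995). The natural gradient shortens this phase (Rattray, Saad \& Amari, 1998), which raises the hope that it is only a defect of the optimizer. The question is most pressing when the width is proportional to the input dimension $d$. A linear predictor is then Bayes optimal for $O(d)$ examples, according to Cui, Krzakala and Zdeborov\'a (2023), whereas about $d^2$ examples determine the teacher. Practical algorithms nevertheless have difficulty finding the hidden units at this sample size (Barbier et al., 2025). A similar gap was found for message passing at fixed width (Aubin et al., 2018). These findings concern particular algorithms. They leave open whether a better optimizer, with a memory comparable to the size of the network, could leave the plateau after about $d^2$ examples.

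We prove that it cannot, and we determine the exponent of the memory that is required. Let the activation function be smooth and odd, like $\tanh$, and let a learner with $S\ge d^2$ bits make $L$ passes over $N\ge d^2$ examples. Its advantage over the best linear predictor is at most
\begin{equation}
 \frac{LN}{d^2}\left(\frac{LS}{d^3}\right)^{1/5}
\end{equation}
times a power of $\log d$. Conversely, nearly $d^2$ examples and nearly $d^3$ bits suffice to learn the whole function. The lower bound applies, for students of the teacher's size, to finite-precision stochastic gradient descent, to its momentum and adaptive variants, and to Kronecker-factored or quasi-diagonal natural gradient methods. It applies equally to learners that use no gradients and exponential time.

Strong tradeoffs between memory and examples were first proved for parity learning (Raz, 2016). Sharan, Sidford and Valiant (2019) obtained one for Gaussian linear regression and called for such results in continuous optimization more broadly. The tight order for noiseless regression with $O(d^2)$ bits is now known (OpenAI, 2026). Other bounds treat tensor PCA, non-Gaussian component analysis and planted sparse structures (Dudeja \& Hsu, 2024; arXiv:2612.42591; Garg et al., 2026). To our knowledge, none covers a network of growing width. A bound for one hidden direction does not transfer by revealing the other units, because the linear part of the activation function then gives away the remaining unit with very little memory. Moreover, our teacher already has order $d^2$ weights, so the bound must hold well beyond quadratic memory.

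We work with Fisher information, as Barnes, Han and \"Ozg\"ur (2020) did for distributed estimation, and we follow a single hidden unit. Amari, Karakida and Oizumi (2018) showed that the Fisher information matrix of a wide random network is unit-wise block diagonal up to small entries, and noted that this does not control its quadratic forms. We prove an operator-norm version of this decoupling for centered scores. It forces the units to share certain sources of information, so each receives little. What remains is small unless the unit is already partly known, and a stopping argument shows that this rarely happens.

\section{Wide networks and learners with bounded memory}

The teacher has $k$ hidden units, with $c_0\le k/d\le1/c_0$ for a fixed $c_0>0$. It computes
\begin{equation}
 f_W(x)=\frac1{\sqrt k}\sum_{j=1}^k\varphi(w_j\cdot x),
\end{equation}
where the rows $w_j$ of $W$ are independent $N(0,I/d)$ vectors. We assume that $\varphi$ is odd and nonlinear, and that its derivatives of orders $1$ to $7$ are bounded. Both $\tanh$ and $\mathrm{erf}$ qualify. Output weights $\pm1$ can be absorbed in the $w_j$. An example consists of $x\sim N(0,I)$ and a label $y$, equal to $f_W(x)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma>0$ fixed.

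A learner reads $N$ independent examples in a fixed order, $L$ times over. Between two examples it retains $S$ bits. Its update is any measurable function of these bits, the current example, the time and a random seed. Its predictor $\hat f$ is any function determined by the final bits and the seed. The seed is independent of the data, so we may fix it. The error is
\begin{equation}
 R=\E\bigl(\hat f(x)-f_W(x)\bigr)^2,
\end{equation}
averaged over $W$, the examples and a new input $x$. The height of the plateau is
\begin{equation}
 R_0=\E\varphi(u)^2-\bigl(\E\varphi'(u)\bigr)^2>0,\qquad u\sim N(0,1).
\end{equation}
This is the limiting error of the best linear predictor, which is learned by averaging $yx$ over $N\gg d$ examples.

For the lower bound we take $N,S\ge d^2$, since a learner may ignore extra resources. Put
\begin{equation}
 \alpha=\frac{LN}{d^2},\qquad \delta=\left(\frac{LS}{d^3}\right)^{1/10},\qquad B=\lceil\delta^4d^2\rceil .
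\end{equation}
The bound is trivial unless $\alpha\delta^2\le1$, which we assume. Then $L$ and $N$ are at most polynomial in $d$, and
\begin{equation}\label{eq:scales}
 d^{-1/10}\le\delta\le1,\qquad B\le d^2,\qquad \frac1d\le\frac dB\le\delta^6,\qquad \frac{LS}{Bd}\le\delta^6 .
\end{equation}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Information is measured in nats. Constants $c,C$ depend only on $\varphi,\sigma,c_0$, and $d$ is large. For numbers, $a\lesssim b$ means $a\le(C\log d)^Cb$. For a random variable, $a\prec b$ means
\[
 (\E|a|^q)^{1/q}\le(Cq\log d)^Cb\qquad\text{for all }q\ge1 .
\]
This relation is preserved by sums, products, conditional expectations and maxima of polynomially many variables. Markov's inequality with $q$ of order $\log d$, followed by the Cauchy--Schwarz inequality, gives a rule that we use throughout:
\begin{equation}\label{eq:rule}
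 a\prec1,\quad 0\le h\prec d^C\quad\Longrightarrow\quad \E[|a|h]\lesssim\E h+d^{-10}.
\end{equation}
The standard Gaussian inequalities that we need are stated in Appendix I.

Divide the examples into consecutive blocks of size $B$, padding the last with examples that the learner ignores. A \emph{step} is one reading of one block. There are $T$ steps, with $TB\le2LN$. Step $t$ reads block $b(t)$ and leaves the memory in a state $m_t$. Put $M_t=(m_1,\dots,m_t)$.

We split each noise term into two parts,
\begin{equation}
 y_i=f_W(x_i)+\frac\sigma{\sqrt2}(\varepsilon_i+\varepsilon_i'),
\end{equation}
where $\varepsilon_i,\varepsilon_i'$ are independent standard Gaussian variables. For block $b$ we put $D_b=(X,\varepsilon,y)$, where $X$ is its $B\times d$ input matrix.

The event that $M_t$ takes a given value is an intersection of events, each involving one block. Hence the $D_b$ remain independent given $(W,M_t)$. This is the rectangle property of communication protocols (see Bar-Yossef et al., 2004).

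\begin{blocklemma}
For every block and every $t$,
\begin{equation}\label{eq:block}
 I(X;M_t\mid\varepsilon)\le LS,\qquad I(W;X\mid M_t,\varepsilon)\le CB .
\end{equation}
\end{blocklemma}

\begin{proof}
The matrix $X$ is independent of $\varepsilon$ and the other blocks jointly, so conditioning on those blocks cannot decrease the first quantity. Given them, $M_t$ is determined by the at most $L$ states written after reading the present block. This proves the first inequality.

The second quantity is at most $I(W;D_b\mid M_t)$, which does not increase with $t$. Indeed, if $b(t)=b$, then $m_t$ is a function of $(D_b,M_{t-1})$. If $b(t)\ne b$, then $m_t$ is independent of $D_b$ given $(W,M_{t-1})$. In both cases the chain rule gives $I(W;D_b\mid M_t)\le I(W;D_b\mid M_{t-1})$. Finally, the Gaussian channel with noise $\varepsilon'$ gives
\[
 I(W;D_b)=I(W;y\mid X,\varepsilon)\le B\,\E f_W(x)^2/\sigma^2\le CB.\qedhere
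\]
\end{proof}

\section{Unit-wise Fisher information of the memory}

The sum of the $w_j$ is easy to learn. We therefore vary the first unit while keeping this sum fixed. Put
\begin{equation}
 e=\sqrt{\frac k{k-1}}\left(1-\frac1k,-\frac1k,\dots,-\frac1k\right)^T,\qquad
 \xi=W^Te,\qquad W^\perp=W-e\xi^T .
\end{equation}
Then $|e|=1$, $\sum e_j=0$ and $\sum|e_j|\le3$. The vector $\xi\sim N(0,I/d)$ is independent of $W^\perp$, and $|\xi-w_1|\prec d^{-1/2}$.

All scores below are gradients of log likelihoods with respect to $\xi$, with $W^\perp$ fixed. By Fisher information we mean the expected squared norm of the score. The score of $D_b$ is
\begin{equation}\label{eq:score}
 s_b=\frac{\sqrt2}{\sigma\sqrt k}\sum_{i=1}^B\sum_{j=1}^k e_j\,\varepsilon_i'\,\varphi'(w_j\cdot x_i)\,x_i,\qquad |s_b|^2\prec B .
\end{equation}
The score of a function of the data is the conditional mean of the score of the data. By the rectangle property, the score of $m_t$ given $M_{t-1}$ is therefore
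\begin{equation}\label{eq:increment}
 \bar s_t-\E[\bar s_t\mid W,M_{t-1}],\qquad\text{where }\ \bar s_t=\E[s_{b(t)}\mid W,M_t].
\end{equation}
Our aim is to show that $|\bar s_t|^2$ is usually much smaller than $B$. We fix $t$ in this section and the next, and work with block $b(t)$. Since $M_t$ depends on $\varepsilon,\varepsilon'$ only through their sum, we may replace $\varepsilon'$ by $\varepsilon$ when computing $\bar s_t$.

The input $x_i$ occurs twice in (\ref{eq:score}), and we first separate the two occurrences. Draw $\tau$ uniformly from $(0,1)$ and a standard Gaussian $B\times d$ matrix $X^\circ$, independently of everything else. Put
\begin{equation}
 Z=\frac{X+\tau X^\circ}{\sqrt{1+\tau^2}},\qquad H=\frac{\tau X-X^\circ}{\sqrt{1+\tau^2}},
\end{equation}
with rows $z_i$ and $h_i$. These are standard Gaussian matrices, and $W,\tau,Z,H,\varepsilon$ are independent. Define
\begin{equation}
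 \chi_\tau=\varphi'-\tfrac12(1-\tau^2)\varphi''',\qquad
 \psi(u)=2\sqrt{1+\tau^2}\,\chi_\tau\bigl(\sqrt{1+\tau^2}\,u\bigr)-c_\tau,
\end{equation}
where $c_\tau$ makes the mean of $\psi$ under $N(0,1)$ vanish. The function $\psi$ is even. It and its first four derivatives are bounded uniformly in $\tau$.

Let $Q_a$ denote convolution with $N(0,a)$. For one row and a fixed $w$, integration by parts in $x^\circ$ gives
\[
 \E[\psi(w\cdot z)h\mid x,\tau]
 =2\tau\bigl\{Q_{\tau^2|w|^2}\chi_\tau(w\cdot x)\,x-Q_{\tau^2|w|^2}\chi_\tau'(w\cdot x)\,w\bigr\}-\frac{c_\tau\tau\,x}{\sqrt{1+\tau^2}} .
\]
Integrating the derivative of $(1-a)Q_a\varphi'$ over $0\le a\le1$ gives $\int_0^12\tau Q_{\tau^2}\chi_\tau\,d\tau=\varphi'$. Hence
\begin{equation}\label{eq:split}
 \varphi'(w\cdot x)\,x=\E[\psi(w\cdot z)h\mid x]+\bar c\,x+\rho(w,x),
\end{equation}
where $\bar c$ is a constant and $|\rho(w,x)|\le C\bigl(\bigl||w|^2-1\bigr|\,|x|+|w|\bigr)$.

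We now introduce the $B\times k$ matrix $\Psi$ with entries $\psi(w_j\cdot z_i)$, and put
\begin{equation}
 U^\circ=\frac{\diag(\varepsilon)H}{\sqrt{Bd}},\qquad A=\Psi^TU^\circ .
\end{equation}
Row $A_j$ is a normalized and centered score of unit $j$. Let
\begin{equation}
 \cO=(M_t,\tau,Z,\varepsilon),\qquad U=\E[U^\circ\mid\cO],\qquad A^+=\E[A\mid\cO,W].
\end{equation}
Writing $u_i$ for the rows of $U$, we define
\begin{equation}\label{eq:F}
 F(w)=\sum_{i=1}^B\psi(w\cdot z_i)\,u_i .
\end{equation}
The function $F$ is determined by $\cO$. It describes the score that the memory retains for a hypothetical unit $w$.

The block lemma has two consequences. Put $v=\E[H\mid\cO]$ and $v^+=\E[H\mid\cO,W]$. A law with mean $v$ has relative entropy at least $|v|^2/2$ from the standard Gaussian law. Thus
\[
 \E|v|^2\le2I(H;\cO)=2I(H;M_t\mid\tau,Z,\varepsilon)\le2I(X;M_t\mid\varepsilon)\le2LS .
\]
By (\ref{eq:scales}) and (\ref{eq:rule}),
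\begin{equation}\label{eq:U}
 \E|U|^2\lesssim\delta^6 .
\end{equation}
This is the only use of the bound on the memory.

Next, apply the I-MMSE formula to $X$, once with side information $(M_t,\varepsilon)$ and once with $(M_t,\varepsilon,W)$. The two mutual informations differ by $I(W;Z\mid M_t,\varepsilon)\le I(W;X\mid M_t,\varepsilon)$ for each fixed $\tau$. Since $X=(Z+\tau H)/\sqrt{1+\tau^2}$, the two mean square errors differ by $\tau^2(1+\tau^2)^{-1}\E[|v^+-v|^2\mid\tau]$. The signal-to-noise ratio is $\tau^{-2}$, so
\begin{equation}\label{eq:leak}
 \frac12\E|v^+-v|^2\le\int_0^1\frac{\E[|v^+-v|^2\mid\tau]}{\tau(1+\tau^2)}\,d\tau\le CB .
\end{equation}

\section{Structure of the retained score}

The following lemma expresses the near orthogonality of different units. We write $P_V$ for the orthogonal projection onto a subspace $V$.

\begin{ortholemma}
We have $\|W\|\prec1$, $\|\Psi\|\prec\sqrt B$ and $\|A\|\prec1$. If $V\subset\R^d$ is determined by $\cO$ and has dimension at most $5\delta^4d$, then
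\begin{equation}\label{eq:share}
 \E|P_Vw_1|^2+\E|P_VA_1^+|^2+\E|A_1^+-F(w_1)|^2\lesssim\delta^4 .
\end{equation}
\end{ortholemma}

\begin{proof}
The bound on $W$ is the usual bound for a Gaussian matrix. Given $(W,\tau)$, the rows of $\Psi$ are independent and have norm at most $C\sqrt k$. For a unit vector $a$, the Poincar\'e inequality bounds the variance of $\sum_ja_j\psi(w_j\cdot z)$ by $C\|W\|^2$. Because $\psi$ is centered, the squared norm of the mean of a row is at most $C\sum_j(|w_j|-1)^2\prec1$. Inequality (\ref{eq:rudelson}) now gives $\|\Psi\|^2\prec B+k\prec B$.

The matrix $H$ is independent of $\Psi^T\diag(\varepsilon)$, which has rank at most $k$. Hence $\|A\|\prec\sqrt B(\sqrt k+\sqrt d)/\sqrt{Bd}\prec1$, and also $\|A^+\|\prec1$.

Permuting the units does not change $f_W$, so each expectation in (\ref{eq:share}) equals its average over the $k$ units. The sums over the units are bounded by
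\[
 \|W\|^2\dim V,\qquad \|A^+\|^2\dim V,\qquad \frac{\|\Psi\|^2\max_i\varepsilon_i^2}{Bd}\,|v^+-v|^2,
\]
respectively. Divide by $k$ and use (\ref{eq:leak}) and $B/(kd)\le C\delta^4$.
\end{proof}

It remains to control $F(w_1)$. The next lemma, proved in Appendix II, does so for all $w$ near a set of typical vectors.

\begin{typlemma}
The variable $\cO$ determines a subspace $V$ of dimension at most $5\delta^4d$, a closed set $\Gamma\subset\R^d$ of measure at least $1/2$ under $N(0,I/d)$, and numbers $a_0,a_1$ with $\E a_0^2\lesssim\delta^4$ and $a_1\prec1$, such that
\begin{equation}\label{eq:typical}
 |(I-P_V)F(w)|\le a_0+a_1|P_Vw|\qquad\text{whenever }\dist(w,\Gamma)\le3\delta .
\end{equation}
\end{typlemma}

\noindent\textbf{Remark:} A Lipschitz estimate would give only $a_0$ of order $\delta$. The polynomial length of the plateau comes from the improvement to $\delta^2$. The exceptional subspace accounts for a learner that spends its memory on a few input directions. By (\ref{eq:share}), these directions serve only a few units.

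\medskip
Define
\begin{equation}
 q_t=\Pr\bigl(\dist(\xi,\Gamma)>2\delta\mid W,M_t\bigr).
\end{equation}

\begin{theorem}\label{th:step}\upshape
There is a nonnegative function $\eta_t$ of $(W,M_t)$ with $\E\eta_t\lesssim\delta^4$ such that
\begin{equation}
 |\bar s_t|^2\le(C\log d)^C\,B\,(\eta_t+q_t).
\end{equation}
\end{theorem}

\begin{proof}
Insert (\ref{eq:split}) into (\ref{eq:score}), with $\varepsilon$ in place of $\varepsilon'$. The terms $\bar c\,x_i$ cancel because $\sum e_j=0$. Since $\E|\rho(w_j,x_i)|^2\le C$, the vector
\[
 (Bd)^{-1/2}\sum_{i,j}e_j\varepsilon_i\rho(w_j,x_i)
\]
has second moment at most $C/d$. Also $|A^Te-A_1|\le C\|A\|/\sqrt k$. The variables $\tau,X^\circ$ are independent of $W$ and all the data, so the tower property gives
\[
 \bar s_t=\frac1\sigma\sqrt{\frac{2Bd}k}\,\bigl(\E[A_1^+\mid W,M_t]+\zeta\bigr),\qquad\E|\zeta|^2\lesssim\frac1d .
\]

Let $\mathcal N$ be the event $\dist(w_1,\Gamma)\le3\delta$. On this event,
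\[
 |A_1^+|\le|P_VA_1^+|+|A_1^+-F(w_1)|+a_0+a_1|P_Vw_1| .
\]
The two lemmas and (\ref{eq:rule}) give $\E[|A_1^+|^2;\mathcal N]\lesssim\delta^4$.

Outside an event of probability at most $d^{-20}$, we have both $|A_1^+|\le(C\log d)^C$ and $|\xi-w_1|\le\delta$. When these hold, the failure of $\mathcal N$ implies $\dist(\xi,\Gamma)>2\delta$. Thus $\E[|A_1^+|^2;\mathcal N^c\mid W,M_t]$ is at most $(C\log d)^Cq_t$ plus a term of mean at most $d^{-5}$. Jensen's inequality completes the proof.
\end{proof}

\section{Length of the plateau}

We cannot simply add up Theorem \ref{th:step} over the steps, because a unit that has been found keeps supplying Fisher information at the full rate. We instead stop observing the learner when $\xi$ becomes atypical. This is related to the truncated computation paths of Raz (2017). Our stopping rule is randomized and smooth in $\xi$, so that it carries little Fisher information itself.

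\begin{theorem}\label{th:main}\upshape
Let $N,S\ge d^2$. Every learner with $S$ bits of memory that makes $L$ passes over $N$ examples satisfies
\begin{equation}\label{eq:main}
 R\ge R_0-(C\log d)^C\,\frac{LN}{d^2}\left(\frac{LS}{d^3}\right)^{1/5}.
\end{equation}
Moreover, any unit vectors $\hat w_1,\dots,\hat w_k$ computed from $M_T$ and independent randomness satisfy
\begin{equation}\label{eq:overlap}
 \E\max_l|w_1\cdot\hat w_l|\le(C\log d)^C\,\frac{LN}{d^2}\left(\frac{LS}{d^3}\right)^{1/5}.
\end{equation}
\end{theorem}

\begin{proof}
We first construct a record $\cR$, without affecting the learner. After step $t$, the record receives $m_t$. We then draw a copy $\tilde D$ of $D_{b(t)}$ from its conditional law given $(W,M_t)$, conditionally independently of everything else. With fresh $\tau$ and $X^\circ$, we form the corresponding $\tilde\cO$ and $\tilde\Gamma$. An alarm is raised with probability
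\begin{equation}
 \pi=\frac12\min\left\{1,\Bigl(\frac{\dist(\xi,\tilde\Gamma)}\delta-1\Bigr)_+\right\}^2 .
\end{equation}
If it is raised, the record receives $\tilde\cO$ and is closed. Otherwise the record notes that there was no alarm and continues. We have
\begin{equation}\label{eq:pi}
 \pi\le\frac12,\qquad|\nabla_\xi\pi|^2\le\frac{2\pi}{\delta^2},\qquad\E[\pi\mid W,M_t]\ge\frac{q_t}2 .
\end{equation}

We next bound the Fisher information $J$ of $\cR$. All the likelihoods involved are formed from integrals of Gaussian densities and the Lipschitz factors $\pi$ and $1-\pi$, so we may differentiate under the integral sign. The score of $\cR$ is the sum of the conditional scores of its entries. These are martingale differences given $W$, and their second moments add.

Let $\mathcal A_t$ be the event that no alarm occurs before step $t$. By (\ref{eq:pi}), the first alarm occurs at step $t$ with probability at least $\E[q_t;\mathcal A_t]/2$. Hence $\sum_t\E[q_t;\mathcal A_t]\le2$. Given $(W,M_{t-1})$, the state $m_t$ is independent of the earlier alarms. By (\ref{eq:increment}) and Theorem \ref{th:step}, the states contribute at most
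\[
 \sum_t\E[|\bar s_t|^2;\mathcal A_t]\lesssim TB\delta^4+B .
\]

For the alarm at step $t$, condition on $(W,M_t)$. Let $\lambda$ be the joint score of $\tilde D$, the fresh variables and the alarm indicator. It has mean zero, and when the alarm is raised it equals
\[
 s_{b(t)}(\tilde D)-\bar s_t+\nabla_\xi\log\pi .
\]
The entry ``no alarm'' has probability $p\ge1/2$ and score $-\E[\lambda;\text{alarm}]/p$. By the Cauchy--Schwarz and Jensen inequalities, the Fisher information of the entry at this stage is at most $2\E[|\lambda|^2;\text{alarm}]$.

The record contains at most one alarm, and $\max_t|s_{b(t)}(\tilde D)-\bar s_t|^2\prec B$. Together with (\ref{eq:pi}), this shows that all these entries contribute $\lesssim B+T/\delta^2$. Since $B\delta^6\ge d$ and $\alpha\ge1$, we obtain $J\lesssim\alpha\delta^4d^2$.

Apply the logarithmic Sobolev inequality to the law of $\xi$ given $(\cR,W^\perp)$. This is a known way of passing from Fisher information to mutual information (see Aras et al., 2019). As $\xi$ is independent of $W^\perp$, it gives
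\begin{equation}\label{eq:info}
 I(\xi;\cR)\le I(\xi;\cR\mid W^\perp)\le\frac J{2d}\lesssim\alpha\delta^4d .
\end{equation}

An alarm implies $\dist(\xi,\tilde\Gamma)>\delta$ for a set $\tilde\Gamma$ that can be read from $\cR$. If $\xi$ were independent of $\cR$, this event would have probability at most $e^{-d\delta^2/2}$, by Gaussian isoperimetry. Data processing for its indicator yields
\begin{equation}\label{eq:alarm}
 \Pr(\text{alarm})\le\frac{I(\xi;\cR)+\log2}{d\delta^2/2}\lesssim\alpha\delta^2 .
\end{equation}

When there is no alarm, $\cR$ contains $M_T$. Let $\hat w_l^*$ equal $\hat w_l$ in that case, and a fixed unit vector otherwise. These vectors are a randomized function of $\cR$. For fixed unit vectors and $\beta>0$, we have $\E\exp(\beta\max_l|\xi\cdot\hat w_l^*|)\le2ke^{\beta^2/2d}$. The variational formula for relative entropy, optimized over $\beta$, therefore gives
\[
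 \E\max_l|\xi\cdot\hat w_l^*|\le\sqrt{\frac{2(I(\xi;\cR)+\log2k)}d}\lesssim\alpha\delta^2 .
\]
Together with (\ref{eq:alarm}) and $|\xi-w_1|\prec d^{-1/2}$, this proves (\ref{eq:overlap}).

We finally pass to the error. Let $\Pi$ be the projection in Gaussian $L^2$ onto the orthogonal complement of the linear functions. Draw $W'$ from the posterior law of $W$ given $M_T$, using independent randomness. The posterior mean minimizes the squared error, so
\begin{equation}\label{eq:risk}
 R\ge\E\langle\Pi f_W,\Pi f_W\rangle-\E\langle\Pi f_W,\Pi f_{W'}\rangle .
\end{equation}
Since $\varphi$ is odd and the units are independent, the cross terms in the first expectation vanish. It equals $R_0+O(d^{-1/2})$.

Put $\hat w_l=w_l'/|w_l'|$, and let $\theta_l$ be the cosine of the angle between $w_1$ and $w_l'$. The function $\Pi\varphi(w\cdot x)$ has norm at most $C|w|$ and contains only Hermite degrees $3$ and higher. By symmetry among the units,
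\[
 \E\langle\Pi f_W,\Pi f_{W'}\rangle
 \le C\,\E\sum_l|w_1||w_l'||\theta_l|^3
 \le C\,\E\left[\frac{\|W'\|^2}{\min_l|w_l'|}\max_l|w_1\cdot\hat w_l|\right].
\]
The matrix $W'$ has the same law as $W$. The fraction is therefore at most $C$ outside an event of probability $e^{-cd}$, and that event contributes an exponentially small amount to the middle expression. Now (\ref{eq:overlap}) and (\ref{eq:risk}) give (\ref{eq:main}).
\end{proof}

Thus a constant advantage over the linear predictor requires
\begin{equation}
 L^6N^5S\gtrsim d^{13}.
\end{equation}
For polylogarithmic $L$ and $S=d^{3-a}$, this is $N\gtrsim d^{2+a/5}$.

\medskip
\noindent\textbf{Remark:} The theorem also applies when the learner receives only a function of $y$, such as its sign. Hence (\ref{eq:overlap}) holds for the corresponding classification problem.

\section{Learning with cubic memory}

A standard covering argument shows that the memory exponent is exact.

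\begin{theorem}\upshape
There is a one-pass learner with $N=\lceil d^2\log^2d\rceil$ and $S=O(d^3\log^3d)$ whose error $R$ tends to $0$.
\end{theorem}

\begin{proof}
With probability $1-e^{-cd}$, the teacher lies in $\{\|W\|\le C\}$. On this set, $f_W$ is odd and Lipschitz in $x$ with a bounded constant, so $f_W(x)$ is uniformly sub-Gaussian. The set has a $d^{-3}$-net in Frobenius norm with $\exp(O(d^2\log d))$ elements, and $|f_W(x)-f_{W'}(x)|\le C|W-W'||x|$.

The learner stores every example, with its entries clipped at $\pm d$ and rounded to precision $d^{-6}$. It returns the element of the net with the smallest empirical squared loss. Except with exponentially small probability, clipping and rounding change these losses by $O(1/d)$. Bernstein's inequality and a union bound show that all the empirical losses are within $O(\sqrt{d^2\log d/N})$ of their means, again except with exponentially small probability. The error is then $O(1/\sqrt{\log d})$. The exceptional events contribute $o(1)$, because all functions in the net have bounded $L^2$ norm and $f_W(x)$ has bounded fourth moment.
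\end{proof}

\section{Conclusions}

For a wide random committee machine, learning from $d^{2+o(1)}$ examples in $d^{o(1)}$ passes is possible with $d^{3+o(1)}$ bits. With any smaller memory exponent, even a constant improvement over linear prediction is impossible. The plateau therefore cannot be removed by changing the optimizer while keeping its memory close to the size of the teacher. The threshold is about the size of the training set, and also the size of one dense Fisher block for each hidden unit.

We do not claim that the exponent $1/5$ in the tradeoff is optimal, and the learner of Section 6 takes exponential time. Our proof uses one hidden layer, an odd smooth activation function and nonzero label noise. Deeper teachers and ReLU units remain to be studied.

\section*{Appendix I: \; Gaussian inequalities}

Let $g\sim N(0,I/d)$, with law $\gamma$. The following facts can be found in Boucheron, Lugosi and Massart (2013). The Poincar\'e inequality states that $\E|f-\E f|^2\le\E|\nabla f|^2/d$. The logarithmic Sobolev inequality states that
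\[
 \mathrm{KL}(\mu\|\gamma)\le\frac1{2d}\,\E_\mu\Bigl|\nabla\log\frac{d\mu}{d\gamma}\Bigr|^2 .
\]
If $\gamma(\Gamma)\ge1/2$, then $\Pr(\dist(g,\Gamma)>\delta)\le e^{-d\delta^2/2}$. A standard Gaussian $m\times n$ matrix has operator norm above $\sqrt m+\sqrt n+u$ with probability at most $e^{-u^2/2}$.

The I-MMSE formula (Guo, Shamai \& Verd\'u, 2005) states that, for square-integrable $X$ and independent standard Gaussian $X^\circ$,
\[
 \frac d{ds}I(X;\sqrt sX+X^\circ)=\frac12\E\bigl|X-\E[X\mid\sqrt sX+X^\circ]\bigr|^2 .
\]

For independent random vectors $p_i\in\R^n$ and $q\ge1$, Chen, Gittens and Tropp (2012, Theorem A.1) give
\begin{equation}\label{eq:rudelson}
 \Bigl(\E\Bigl\|\sum_ip_ip_i^T\Bigr\|^q\Bigr)^{1/q}
 \le2\Bigl\|\sum_i\E p_ip_i^T\Bigr\|+C(q+\log n)\bigl(\E\max_i|p_i|^{2q}\bigr)^{1/q}.
\end{equation}

Let $G(g)$ be a continuously differentiable matrix function with bounded derivatives and dimensions at most $d^2$. Pisier's inequality (1986) bounds $\E\|G-\E G\|^2$ by $C\,\E\|\sum_lg_l'\,\partial_lG(g)\|^2$, where $g'$ is an independent copy of $g$. The bound for Gaussian matrix series (Tropp, 2015, Section 4.1) then gives
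\begin{equation}\label{eq:pisier}
 \E\|G-\E G\|^2\le\frac{C\log d}d\,
 \E\Bigl[\Bigl\|\sum_l\partial_lG\,\partial_lG^T\Bigr\|+\Bigl\|\sum_l\partial_lG^T\partial_lG\Bigr\|\Bigr].
\end{equation}

We also use Schur's inequality in the following form. The matrix with rows $p_i\otimes p_i'$ has operator norm at most $\max_i|p_i'|$ times that of the matrix with rows $p_i$.

We need two further properties of $Z$. Identify $d\times d$ matrices with vectors in $\R^{d^2}$, and let $K$ have rows $\kappa_i=z_i\otimes z_i-I$. These rows are independent and centered, their covariance has norm at most $2$, and $|\kappa_i|\prec d$. Since $B\le d^2$, (\ref{eq:rudelson}) gives
\begin{equation}\label{eq:K}
 \|K\|\prec d .
\end{equation}
Next, with $\ell=6\sqrt{\log B}$,
\begin{equation}\label{eq:theta}
 \Theta=\sup_{|a|=1}\sum_i(z_i\cdot a)^2\,1\{|z_i\cdot a|>\ell\}\prec d .
\end{equation}
To prove this, take a union bound over all sets of rows. With probability at least $1-e^{-u^2/2}$, every submatrix of $Z$ with $n$ rows has norm at most $3\sqrt{n\log B}+\sqrt d+u$, simultaneously for all $n$. If the sum in (\ref{eq:theta}) has $n$ nonzero terms and value $s^2$, then $s\ge\ell\sqrt n$. Hence $s\le s/2+\sqrt d+u$, which proves the claim.

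\section*{Appendix II: \; Proof of the typical unit lemma}

Let $g\sim N(0,I/d)$ be independent of all other variables, and let $\E_g$ denote the average over $g$ alone. For a scalar function $h$, put $F_h(g)=\sum_ih(g\cdot z_i)u_i$, so that $F=F_\psi$.

\paragraph{Bounds that hold for any memory.}
If $\nu$ is a seminorm depending only on $(\tau,Z,g)$, then $\nu(U)\le\E[\nu(U^\circ)\mid\cO,g]$. Moment bounds for $U^\circ$ therefore pass to $U$. Since $H$ is independent of $(\tau,Z,\varepsilon,g)$, we obtain
\begin{equation}\label{eq:free}
 \max_i|u_i|\prec B^{-1/2},\qquad|F_h(g)|\prec1,\qquad\|\nabla F(g)\|\prec1,\qquad|\E_gF|\prec d^{-1/2},
\end{equation}
where $h$ is $\psi$ or one of its first four derivatives. The third bound uses $\|Z\|\prec\sqrt B$. The fourth uses $|\E_g\psi(g\cdot z_i)|\le C\bigl||z_i|/\sqrt d-1\bigr|$.

The same principle controls the Taylor remainder. For $|w|\le10$ and $|\Delta|\le3\delta$, write
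\[
 F(w+\Delta)-F(w)-\nabla F(w)\Delta=U^Tp,\qquad|p_i|\le C\min\{(z_i\cdot\Delta)^2,|z_i\cdot\Delta|\}.
\]
By (\ref{eq:theta}) and (\ref{eq:scales}), $\sup|p|^2\le C(B\ell^4\delta^4+\Theta\delta^2)\prec B\delta^4$. Given $(\tau,Z,\varepsilon)$, the vector $(U^\circ)^Tp$ is Gaussian with covariance $|\diag(\varepsilon)p|^2I/(Bd)$.

Take a union bound over a $d^{-10}$-net of pairs $(w,\Delta)$, which has $\exp(O(d\log d))$ elements. The Lipschitz constant of $p$ in $(w,\Delta)$ is $\prec d^2$, so points outside the net add a negligible error. We get $\sup|(U^\circ)^Tp|\prec\delta^2$, and hence
\begin{equation}\label{eq:taylor}
 \Lambda=\sup_{|w|\le10,\ |\Delta|\le3\delta}|F(w+\Delta)-F(w)-\nabla F(w)\Delta|\prec\delta^2 .
\end{equation}

\paragraph{Mean square bounds.}
Let $h=\psi$ or $h=\psi''$. As a $d\times d^2$ matrix,
\[
 \nabla^2F_h(g)=U^T\diag\bigl(h''(Zg)\bigr)K+F_{h''}(g)\otimes I .
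\]
Equations (\ref{eq:U}), (\ref{eq:K}) and (\ref{eq:free}) give $\E|\nabla^2F_h|^2\lesssim d^2\delta^6+d\lesssim d^2\delta^6$. Since $h$ is even, $\E_g\nabla F_h=0$. Two applications of the Poincar\'e inequality now give
\begin{equation}\label{eq:ms}
 \E|\nabla F_h|^2\lesssim d\delta^6,\qquad\E|F_h-\E_gF_h|^2\lesssim\delta^6 .
\end{equation}
In particular, $\E|F(g)|^2\lesssim\delta^6$, by the last bound in (\ref{eq:free}).

\paragraph{The exceptional subspace.}
Put $r=\lceil\delta^4d\rceil$ and define the $d\times d^2$ matrix
\[
 G_0=\E_g\sum_i\psi''(g\cdot z_i)\,z_i(u_i\otimes z_i)^T .
\]
Its entries are those of $\E_g\nabla^2F$, so $\E|G_0|^2\lesssim d^2\delta^6$. Let $V$ be spanned by $\E_gF_{\psi''}$, the top $r$ right singular vectors of $U$, and the top $r$ left singular vectors of $G_0$. Ties are broken by a fixed measurable rule. Then $\dim V\le2r+1\le5\delta^4d$.

Put $P=I-P_V$. The squared singular value of index $r+1$ of a matrix is at most its squared Frobenius norm divided by $r$. Therefore
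\begin{equation}\label{eq:V}
 \E\|UP\|^2\lesssim\frac{\delta^2}d,\qquad\E\|PG_0\|^2\lesssim d\delta^2,\qquad\E|PF_{\psi''}(g)|^2\lesssim\delta^6 .
\end{equation}

\paragraph{The derivative outside the subspace.}
We show that
\begin{equation}\label{eq:op}
 \E\|P\nabla F(g)P\|^2\lesssim\delta^2 .
\end{equation}
Put $\tilde u_i=Pu_i$. The matrix $P\nabla F(g)P=\sum_i\psi'(g\cdot z_i)\tilde u_i(Pz_i)^T$ has mean zero in $g$. By (\ref{eq:pisier}), it suffices to prove $\E\|G_1\|^2+\E\|PG_2\|^2\lesssim d\delta^2$, where
\[
 G_1=\sum_i\psi''(g\cdot z_i)\,\tilde u_i(z_i\otimes z_i)^T,\qquad
 G_2=\sum_i\psi''(g\cdot z_i)\,z_i(\tilde u_i\otimes z_i)^T .
\]
Writing $z_i\otimes z_i=\kappa_i+I$, we have
\[
 \|G_1\|\le C\|UP\|\|K\|+\sqrt d\,|PF_{\psi''}(g)|,
\]
so (\ref{eq:V}) gives the required bound for $G_1$. Also $\|P\E_gG_2\|\le\|PG_0\|$.

For $G_2-\E_gG_2$, we use (\ref{eq:pisier}) again. With $c_i=\psi'''(g\cdot z_i)$, it suffices to prove $\E\|G_3\|^2+\E\|G_4\|^2\lesssim d^2\delta^2$, where
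\[
 G_3=\sum_ic_i\,(z_i\otimes z_i)(\tilde u_i\otimes z_i)^T,\qquad
 G_4=\sum_ic_i\,z_i(\tilde u_i\otimes z_i\otimes z_i)^T .
\]
Substitute $z_i\otimes z_i=\kappa_i+I$ in both. In each case, the part containing $I$ has norm at most
\[
 \sqrt d\,\Bigl|\sum_ic_i\tilde u_iz_i^T\Bigr|\le\sqrt d\,|\nabla F_{\psi''}(g)| ,
\]
whose second moment is $\lesssim d^2\delta^6$ by (\ref{eq:ms}).

By Schur's inequality, the remaining part of $G_3$ has norm at most $C\|K\|\|UP\|\max_i|z_i|$. Its second moment is $\lesssim d^2\delta^2$.

In the remaining part of $G_4$, move the length of $\tilde u_i$ to the left factor $z_i$. Schur's inequality then bounds its norm by $C\|\diag(|u_i|)Z\|\|K\|$. By (\ref{eq:theta}),
\[
 \|\diag(|u_i|)Z\|^2\le\ell^2|U|^2+\Theta\max_i|u_i|^2 .
\]
The right-hand side has mean $\lesssim\delta^6+d/B\lesssim\delta^6$. This part of $G_4$ thus has second moment $\lesssim d^2\delta^6$, which proves (\ref{eq:op}).

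\paragraph{The typical set.}
Let $\Gamma$ consist of the vectors $g$ for which each of the five quantities
\[
 |g|,\qquad|P_Vg|,\qquad|F(g)|,\qquad\|\nabla F(g)\|,\qquad\|P\nabla F(g)P\|
\]
is at most ten times its mean under $\E_g$. This set is closed and is determined by $\cO$. Its measure is at least $1/2$ by Markov's inequality. On it, $|g|\le10$ and $|P_Vg|\le30\delta^2$.

If $w=g+\Delta$ with $g\in\Gamma$ and $|\Delta|\le3\delta$, then
\[
 |PF(w)|\le|F(g)|+3\delta\|P\nabla F(g)P\|+\|\nabla F(g)\|\bigl(|P_Vw|+|P_Vg|\bigr)+\Lambda .
\]
Hence (\ref{eq:typical}) holds with
\[
 a_1=10\,\E_g\|\nabla F\|,\qquad
 a_0=10\,\E_g|F|+30\delta\,\E_g\|P\nabla F\,P\|+30\delta^2a_1+\Lambda .
\]
Equations (\ref{eq:free}), (\ref{eq:taylor}), (\ref{eq:ms}) and (\ref{eq:op}) give $a_1\prec1$ and $\E a_0^2\lesssim\delta^4$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

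Amari, S., Karakida, R. and Oizumi, M. (2018). Fisher information and natural gradient learning of random deep networks. arXiv preprint.

Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. (2019). A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. ISIT.

Aubin, B., Maillard, A., Barbier, J., Krzakala, F., Macris, N. and Zdeborov\'a, L. (2018). The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS.

Barbier, J., Camilli, F., Nguyen, M.-T., Pastore, M. and Skerk, R. (2025). Statistical mechanics of extensive-width Bayesian neural networks near interpolation. arXiv preprint.

Barnes, L. P., Han, Y. and \"Ozg\"ur, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. Journal of Machine Learning Research, 21.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences, 68.

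Boucheron, S., Lugosi, G. and Massart, P. (2013). Concentration Inequalities. Oxford University Press.

Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. Information and Inference, 1.

Cui, H., Krzakala, F. and Zdeborov\'a, L. (2023). Bayes-optimal learning of deep random networks of extensive-width. ICML.

Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. Annals of Statistics, 52.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Guo, D., Shamai, S. and Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory, 51.

Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.

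OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics, 1206.

Rattray, M., Saad, D. and Amari, S. (1998). Natural gradient descent for on-line learning. Physical Review Letters, 81.

Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. FOCS.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. FOCS.

Saad, D. and Solla, S. A. (1995). On-line learning in soft committee machines. Physical Review E, 52.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. STOC. arXiv:1904.08544.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 8.

\endgroup
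\end{document}
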